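# How Much Overlap Makes Submodular Cost Allocation Approximable?

Claude

*Autonomous unpublished manuscript*

**Abstract.** In Minimum Submodular Cost Allocation (MSCA), an $n$-element set is partitioned among $k$ labels, each with its own nonnegative submodular cost. Ene and Vondrák showed that for $k\ge3$ it is NP-hard to achieve any finite approximation factor. We ask how much the parts must be allowed to overlap before an algorithm can compete with the best partition. For every fixed $k\ge 3$ the threshold is sharp. If an element may receive $k-1$ labels, there is a $k/2$-approximation. If it may receive only $k-2$, no finite factor is possible unless NP = RP.

More generally, fix any family of forbidden label combinations, and let $c$ be the number of labels common to all of them. For $c=k$ the factor $k/2$ is achievable, and for $c=0$ no finite factor is, unless NP = RP. For $0<c<k$ we give an $O(n^{1/c})$-approximation, and we rule out a factor of $n^{1/(4c)}$ in the value oracle model unless NP = RP.

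## 1 Introduction

Many labeling problems, among them Multiway Cut, Uniform Metric Labeling and facility location, charge each label a submodular cost for the elements that receive it. Chekuri and Ene [5] proposed the following common generalization. Throughout, $n=|V|$ and functions are given by value oracles.

**Minimum Submodular Cost Allocation (MSCA).** The input consists of submodular functions $f_1,\dots,f_k:2^V\to\mathbb R_+$. The cost of a tuple $(S_1,\dots,S_k)$ is $\sum_i f_i(S_i)$. We seek a partition of $V$ of least cost, and we denote this cost by OPT.

For monotone costs, the factors $O(\log n)$ [15] and $k/2$ [13] are achievable. For general costs, Ene and Vondrák [7] proved that it is NP-hard to decide whether $\mathrm{OPT}=0$, already for $k=3$. They recovered an approximation guarantee by restricting the functions.

We keep the functions arbitrary and relax disjointness instead. With monotone costs this gains nothing, since a cover can be trimmed to a partition. With general costs it matters a great deal: if overlaps are unrestricted, threshold rounding gives a $k$-approximation. Which overlaps does an algorithm actually need?

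**MSCA with Conflicts.** Fix a nonempty family $\mathcal F$ of subsets of $[k]$, called *conflicts*, each of size at least two. An *$\mathcal F$-cover* is a tuple $(S_1,\dots,S_k)$ with $\bigcup_i S_i=V$ and $\bigcap_{i\in F}S_i=\emptyset$ for all $F\in\mathcal F$. An *$\alpha$-approximation* is a randomized polynomial-time algorithm that returns an $\mathcal F$-cover of expected cost at most $\alpha\cdot\mathrm{OPT}$. The benchmark is still the best partition.

**Our Results.** The basic case limits the number of labels per element. It turns out that the limit must be almost vacuous.

**Theorem 1.** *Fix $k\ge3$. If each element may receive up to $k-1$ labels, MSCA has a $k/2$-approximation. If each element may receive at most $k-2$ labels, it has no finite approximation factor unless NP = RP.*

This is a special case of a classification by one parameter. The *core* of $\mathcal F$ is $C=\bigcap_{F\in\mathcal F}F$. We write $c=|C|$ and $D=[k]\setminus C$. A limit of $k-1$ labels per element gives $c=k$, and any smaller limit gives $c=0$.

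**Theorem 2.** *Fix $k\ge3$ and $\mathcal F$.*

*(a) If $c=0$, it is NP-hard to distinguish instances with $\mathrm{OPT}=0$ from instances in which every $\mathcal F$-cover has positive cost. This holds even if each $f_i$ is a linear function with 0/1 coefficients plus the cut function of an undirected graph.*

*(b) If $c=k$, there is a $k/2$-approximation.*

*(c) If $0<c<k$, there is a $k\,n^{1/c}$-approximation.*

For example, with four labels, forbidding only $\{1,2\}$ and $\{3,4\}$ already makes the problem inapproximable. The factor in (b) is optimal assuming the Unique Games Conjecture and NP ≠ RP, because it is optimal for monotone costs [10, 13]. The exponent in (c) is optimal up to an absolute constant factor.

**Theorem 3.** *Fix $k\ge3$ and $\mathcal F$ with $0<c<k$. The following hold in the value oracle model.*

*(a) For $\gamma<1/(4c-2)$, there is no $n^\gamma$-approximation unless NP = RP.*

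*(b) If $C$ is itself a conflict and $\gamma<1/(2c-2)$, no algorithm making polynomially many queries achieves the factor $n^\gamma$, whatever its running time.*

Thus, assuming NP ≠ RP, the best factor for $0<c<k$ is $n^{\Theta(1/c)}$, however many labels there are and however large the conflicts are. For a single conflicting pair the exponent is exactly $1/2$. We do not determine the exact exponent in general.

**Related work.** Theorem 2(a) concerns a promise constraint satisfaction problem. Given a satisfiable instance of 1-in-$k$ SAT, one can efficiently find a not-all-equal assignment [3]. By the symmetric Boolean dichotomy of Ficak et al. [8], it is NP-hard to find one with between $1$ and $k-2$ true variables per clause. See [6] for other relaxations of this promise. These results do not cover our instances, which are $k$-partite and whose constraints need not be symmetric. We borrow from this literature the method of decoding through small sets [1, 3, 8] along chains of projections [2, 4].

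The thresholds used for Theorem 2(b) are due to Lovász [12], and Mizutani [13] applied them to monotone MSCA. The hidden function in Theorem 3 is of the kind introduced in [9, 14]. For a single conflicting pair, Theorem 3(b) is essentially the lower bound of Jegelka and Bilmes [11] for cuts with submodular edge costs. The main new step for general $\mathcal F$ is Lemma 12, which makes the exponent depend only on $c$.

**Organization.** Section 2 treats the empty core, Section 3 gives the algorithms, and Section 4 proves Theorem 3. Two standard facts are proved in the appendix.

## 2 Hardness for an Empty Core

We assume only $D\ne\emptyset$ until the end of this section, since the construction is used again in Section 4.

### 2.1 Representation of Instances by Typed Constraints

A *system* consists of *bits* and *constraints*. Each bit has a type in $[k]$, and each constraint contains exactly one bit of each type. Some bits are *frozen*, and every assignment must set them to 0. An assignment is *exact* if each constraint contains exactly one true bit. It is *admissible* if, in each constraint, the types of the true bits form a nonempty set containing no conflict.

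Let $V$ be the set of constraints. Let $N_i$ be the set of constraints whose bit of type $i$ is frozen. Let $G_i$ be the graph joining two constraints when they share their bit of type $i$, and let $\delta_{G_i}$ be its cut function. Define the submodular function
$$\varphi_i(S)=|S\cap N_i|+\delta_{G_i}(S).$$

**Lemma 4.** *The tuples with $\sum_i\varphi_i(S_i)=0$ are those obtained from an assignment by letting $S_i$ be the set of constraints whose bit of type $i$ is true. Such a tuple is a partition if and only if the assignment is exact, and an $\mathcal F$-cover if and only if it is admissible.*

*Proof.* We have $\delta_{G_i}(S)=0$ exactly when membership in $S$ depends only on the bit of type $i$. The linear term then vanishes exactly when the frozen bits are false. The rest is by definition. ∎

### 2.2 Tables and Scans

**Definition.** A *table* on a finite set $\Omega$ is a tuple $p$ of functions $p_1,\dots,p_k:2^\Omega\to\{0,1\}$ with two properties:

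- $p_i(\emptyset)=0$ for all $i$.
- For every ordered partition $(X_1,\dots,X_k)$ of $\Omega$, with empty parts allowed, the set $\{i:p_i(X_i)=1\}$ is nonempty and contains no conflict.

We call $X$ an *$i$-set* if $p_i(X)=1$. For $I\subseteq[k]$, an *$I$-packing* is a family $(X_i)_{i\in I}$ of pairwise disjoint sets in which each $X_i$ is an $i$-set.

The functions $p_i$ need not be monotone. To *scan* an ordered set $W\subseteq\Omega$ with a nonempty ordered set $I$ of labels, start at the first label with all $X_i$ empty, and process the points in order. Let $\omega$ be the next point and $i$ the current label. If $p_i(X_i\cup\{\omega\})=0$, add $\omega$ to $X_i$. Otherwise *skip* $\omega$ and move to the next label. Stop when the points or the labels run out.

**Lemma 5.** *If $W$ contains no $I$-packing, the scan skips a set $E$ of at most $|I|-1$ points. It partitions $W\setminus E$ into sets $X_i$, $i\in I$, with $p_i(X_i)=0$.*

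*Proof.* The values $p_i(X_i)$ stay zero throughout. If every label skipped a point, adding each skipped point to the corresponding $X_i$ would give an $I$-packing in $W$. ∎

**Lemma 6.** *For every $j\in D$, a table has no $([k]\setminus\{j\})$-packing, and it has a $j$-set of size at most $k-2$.*

*Proof.* Since $j\notin C$, the set $[k]\setminus\{j\}$ contains a conflict. Completing a packing to a partition by giving the remaining points to $j$ would therefore violate the definition of a table.

Now scan $\Omega$ with $[k]\setminus\{j\}$, and give the at most $k-2$ skipped points to $j$. All the other parts have value 0, so this part has value 1. ∎

### 2.3 The Reduction

Let $\Phi$ be a 3-CNF formula. For a set $U$ of its variables, let $\Lambda_U$ be the set of assignments to $U$ that satisfy every clause contained in $U$. We use the following form of the Layered Combinatorial Gap Theorem.

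**Theorem 7** (Barto and Kozik [2, Corollary 1]). *For all $r,\ell$ there are integers $u_0\ge\dots\ge u_r\ge3$ with the following property. Let $\Phi$ be unsatisfiable, with at least $u_0$ variables. Suppose that every $U$ with $|U|\in\{u_0,\dots,u_r\}$ is given a nonempty list $I(U)\subseteq\Lambda_U$ of size at most $\ell$. Then there are sets $U_0\supseteq\dots\supseteq U_r$ with $|U_s|=u_s$ such that, for all $s<t$, no member of $I(U_s)$ restricts to a member of $I(U_t)$.*

Fix an integer $K\ge1$, and put
$$Q=2^{K+1}k^2,\qquad B=kQ^K.$$
Apply Theorem 7 with $r=k+B$ and $\ell=kB$, padding $\Phi$ with variables if necessary. For each $U$ with $|U|\le u_0$, let $\Omega_U=[K]\times\Lambda_U$. In particular $\Omega_\emptyset=[K]$. For $U'\subseteq U$, let $\pi_{U,U'}:\Omega_U\to\Omega_{U'}$ restrict the second coordinate.

The *gadget* $\Gamma=\Gamma(\Phi,K)$ is the following system.

- For every $i$, $U$ and $X\subseteq\Omega_U$, there is a bit $y_i(U,X)$ of type $i$.
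- For $U'\subseteq U$, the bits $y_i(U',X)$ and $y_i(U,\pi_{U,U'}^{-1}(X))$ are identified.
- Each ordered partition $(X_1,\dots,X_k)$ of each $\Omega_U$ gives a constraint $\{y_i(U,X_i):i\in[k]\}$.
- Writing $y_i(T)=y_i(\emptyset,T)$ for $T\subseteq[K]$, the bits $y_j(\emptyset)$ with $j\in D$ are frozen.

The number $|\Gamma|$ of constraints is polynomial in the size of $\Phi$. An assignment makes the gadget *active* if $y_i(\emptyset)=0$ for all $i\in C$. If such an assignment is admissible, then $p^U_i(X)=y_i(U,X)$ defines a table $p^U$ on each $\Omega_U$. Preimages of $i$-sets under the maps $\pi$ are again $i$-sets.

If $\sigma$ satisfies $\Phi$ and $b\in[K]$, we obtain an exact assignment that makes the gadget active by setting
$$y_i(U,X)=1\iff(b,\sigma|_U)\in X.\tag{1}$$

**Lemma 8.** *Suppose that $\Phi$ is unsatisfiable and an admissible assignment makes $\Gamma$ active. Then some table $p^U$ has both of the following properties.*

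*(i) For some $i\in C$, there is no $i$-set of size at most $B$.*

*(ii) There are $B$ pairwise disjoint subsets of $\Omega_U$, each containing a $j$-set for every $j\in D$.*

*Proof.* For each $U$, and each label $i$ for which $p^U$ has an $i$-set of size at most $B$, choose one such set. Let $L(U)$ be the union of the chosen sets. It has at most $kB$ points. By Lemma 6 it contains a $j$-set for every $j\in D$, so it is nonempty. Let $I(U)$ be the set of second coordinates of $L(U)$, and take the chain $U_0\supseteq\dots\supseteq U_r$ given by Theorem 7.

For each $s$, the preimages of $L(U_s),\dots,L(U_r)$ in $\Omega_{U_s}$ are pairwise disjoint. Indeed, a point in the preimages of both $L(U_t)$ and $L(U_{t'})$, with $t<t'$, would give a member of $I(U_t)$ that restricts to a member of $I(U_{t'})$.

Suppose that each of $L(U_0),\dots,L(U_{k-2})$ contained an $i$-set for every $i\in[k]$. Their preimages in $\Omega_{U_0}$ would contain a packing for any $k-1$ labels, contrary to Lemma 6. Hence there are $s\le k-2$ and a label $i$ such that $p^{U_s}$ has no $i$-set of size at most $B$. By Lemma 6, $i\in C$.

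Take $U=U_s$. The preimages of $L(U_s),\dots,L(U_{s+B-1})$ give (ii). ∎

*Proof of Theorem 2(a).* Let $C=\emptyset$, and take the functions $\varphi_i$ of the system $\Gamma(\Phi,1)$. Every assignment makes this gadget active. If $\Phi$ is satisfiable, (1) is an exact assignment. If $\Phi$ is unsatisfiable, there is no admissible assignment, because Lemma 8(i) cannot hold. Now apply Lemma 4. ∎

Identify each unfrozen bit with the set of constraints containing it. The bits of each type then form a family of disjoint sets, so we have an instance of the Partition Matching problem of [7]. We have shown that, even when such an instance has an exact cover, it is NP-hard to find a cover using each element at most $k-2$ times. In particular, this covers the cases $k=3,4$ of Partition Matching left open in [7].

## 3 Algorithms for a Nonempty Core

The Lovász extension of $f$ is $\hat f(x)=\int_0^1f(\{v:x_v>\theta\})\,d\theta$. The relaxation LE-Rel of [5] is
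$$\min\ \sum_{i=1}^k\hat f_i(x_i)\qquad\text{subject to}\qquad\sum_{i=1}^kx_{v,i}=1\quad(v\in V),\qquad x\ge0 .$$
Its value is at most OPT. It can be solved in polynomial time, also with some variables fixed to zero.

We use two consequences of nonnegativity. First, $f(S\cup T)\le f(S)+f(T)$. Second, if $\theta\in[0,1]$ has density at most $\lambda$, then
$$\mathbb E\,f(\{v:x_v>\theta\})\le\lambda\hat f(x).\tag{2}$$
Let $(A_1,\dots,A_k)$ be an optimal partition. The next three propositions prove Theorem 2(b) and (c).

**Proposition 9.** *If $c=k$, there is a $k/2$-approximation.*

*Proof.* Solve LE-Rel. Choose thresholds $\theta_1,\dots,\theta_k$ with sum 1, each uniform on $[0,2/k]$ (Proposition 14). Put $S_i=\{v:x_{v,i}>\theta_i\}$.

For each $v$, the numbers $x_{v,i}-\theta_i$ sum to zero and are almost surely nonzero. Both signs therefore occur, so $v$ receives between $1$ and $k-1$ labels. The cost bound follows from (2). ∎

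When the core is smaller, it suffices to keep the core labels from all meeting. We let their thresholds alone sum to 1, and then repair the few uncovered elements.

**Proposition 10.** *If $2\le c<k$, there is a $k\,n^{1/c}$-approximation.*

*Proof.* For $j\in D$ and $v\in V$, compute $\mu_j(v)=\min\{f_j(S):v\in S\}$ by submodular minimization. Let $\tau$ be the largest $\mu_j(v)$ with $j\in D$ and $v\in A_j$, or 0 if there is no such pair. Then $\tau\le\mathrm{OPT}$. We try all of the at most $kn+1$ candidates for $\tau$ and keep the cheapest output, so we may assume that $\tau$ is known.

Solve LE-Rel with $x_{v,j}=0$ whenever $j\in D$ and $\mu_j(v)>\tau$. The optimal partition remains feasible. Choose $(\theta_i)_{i\in C}$ uniformly from the simplex $\{\theta\ge0:\sum_{i\in C}\theta_i=1\}$. For $j\in D$, choose $\theta_j$ uniformly from $[0,n^{-1/c}/|D|]$. Put $S_i=\{v:x_{v,i}>\theta_i\}$ for all $i$.

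No element receives all the core labels, since $\sum_{i\in C}x_{v,i}\le1$. A core threshold has density $(c-1)(1-t)^{c-2}\le c-1$. By (2), the expected cost of these sets is at most $(k-1)n^{1/c}\,\mathrm{OPT}$.

Let $s_v=\sum_{j\in D}x_{v,j}$. If $s_v>n^{-1/c}$, some label in $D$ covers $v$. Otherwise, $v$ is uncovered only if $\theta_i\ge x_{v,i}$ for all $i\in C$. This event is a copy of the simplex scaled by $s_v$, so it has probability
$$s_v^{c-1}\le n^{-(c-1)/c}.$$
Thus at most $n^{1/c}$ elements are uncovered in expectation, and almost surely each of them has $s_v>0$.

For each uncovered $v$, choose $j\in D$ with $x_{v,j}>0$, and add to $S_j$ a set attaining $\mu_j(v)$. Each addition costs at most $\tau\le\mathrm{OPT}$. The core sets are unchanged and every conflict contains $C$, so the result is an $\mathcal F$-cover. ∎

**Proposition 11.** *If $c=1$, there is a $kn$-approximation.*

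*Proof.* Say $C=\{1\}$. Put $g_1(S)=f_1(V\setminus S)$ and $g_j=f_j$ for $j\ge2$. These functions are nonnegative and submodular. We maintain sets $Z_1,\dots,Z_k$ with $Z_1=\bigcup_{j\ge2}Z_j$, all initially equal to $V$. Every conflict contains label 1 and another label, so $(V\setminus Z_1,Z_2,\dots,Z_k)$ is an $\mathcal F$-cover. Its cost is $\sum_ig_i(Z_i)$.

While $Z_1\neq\emptyset$, do the following.

1. For all $i$ and $v\in Z_i$, compute $\mu(i,v)=\min\{g_i(S):v\in S\subseteq Z_i\}$.
2. For a pair $(i,v)$ maximizing $\mu$, delete $v$ from $Z_i$.
3. Replace $Z_1$ by $Z_1\cap\bigcup_{j\ge2}Z_j$, and then replace each $Z_j$ by $Z_j\cap Z_1$.

There are at most $kn$ rounds. Return the cheapest cover encountered.

Put $Z_1^*=V\setminus A_1$ and $Z_j^*=A_j$ for $j\ge2$. Consider the last tuple encountered with $Z_i\supseteq Z_i^*$ for all $i$. If it is the final tuple, all its sets are empty and it gives the optimal partition.

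Otherwise, since Step 3 preserves these inclusions, the pair deleted next has $v\in Z_i^*$. For that pair $\mu(i,v)\le g_i(Z_i^*)\le\mathrm{OPT}$, so all current values of $\mu$ are at most OPT. Each nonempty $Z_i$ is therefore a union of at most $n$ sets of $g_i$-cost at most OPT. Each empty $Z_i$ equals $Z_i^*$. The total cost is at most $kn\cdot\mathrm{OPT}$. ∎

## 4 Polynomial Hardness for a Proper Core

Let $0<c<k$. We arrange copies of the gadget in a tree. If $\Phi$ is unsatisfiable, every admissible assignment activates some leaf. If $\Phi$ is satisfiable, a random exact assignment activates any given leaf only with small probability. The exponent in Theorem 3 depends on the degree of the tree, which we control first.

### 4.1 Confining the Obstruction to $c$ Columns

**Lemma 12.** *Suppose that $\Phi$ is unsatisfiable and an admissible assignment makes $\Gamma(\Phi,K)$ active. Then there is $H\subseteq[K]$ with $|H|\le c$ such that $[K]\setminus H$ contains no $C$-packing of $p^\emptyset$.*

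*Proof.* If $|D|=1$, Lemma 6 allows $H=\emptyset$. Assume $|D|\ge2$. Take the table $p=p^U$ and the label $i\in C$ from Lemma 8, and write $\Omega=\Omega_U$. The sets $\{b\}\times\Lambda_U$ are the *columns* of $\Omega$. A set *lies over* $H\subseteq[K]$ if it is contained in $H\times\Lambda_U$.

Call a set a *blocker* if it contains a $(D\setminus\{j\})$-packing for some $j\in D$. By Lemma 6, the complement of a blocker contains no $C$-packing. Packings of $p^\emptyset$ lift to packings of $p$, so it suffices to find a blocker lying over a set of size at most $c$.

By Lemma 8(ii), taking unions of $k$ sets at a time, there are $Q^K$ pairwise disjoint blockers. The lemma therefore follows by iterating the next claim, starting from $H=[K]$.

*Claim.* If $|H|>c$ and $M=Q^{|H|}$ pairwise disjoint blockers lie over $H$, then $M/Q$ pairwise disjoint blockers lie over some $H'$ with $|H'|<|H|$.

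Let $Y_1,\dots,Y_M$ be the given blockers. For $t=1,\dots,M$ in turn, scan $\Omega\setminus Y_t$ with the labels of $C$, beginning with $i$, and let $E_t$ be the set of skipped points. By Lemma 5, $|E_t|\le c-1$.

In the $t$-th scan, order the points so that those of $(E_1\cup\dots\cup E_{t-1})\setminus Y_t$ come first. There are at most $kM\le B$ of them, and no $i$-set is that small, so none of them is skipped. Hence the sets $E_t$ are pairwise disjoint.

Put $W_t=Y_t\cup E_t$. Each skipped point belongs to at most one of the blockers, so at most $(c-1)M$ pairs of the sets $W_t$ intersect. By Turán's theorem, at least $M/(2k)$ of them are pairwise disjoint. We keep only these.

Call a set *good* if it is a $j$-set for all but at most one $j\in D$. Each $W_t$ meets at most $|H|+c-1\le2(|H|-1)$ columns. Split it into two parts $W'$ and $W''$, each meeting fewer than $|H|$ columns. We show that one of the two is good.

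If $W'$ is not good, choose $j\in D$ with $p_j(W')=0$. For any $j'\in D\setminus\{j\}$, partition $\Omega$ as follows. The core labels get the sets produced by the $t$-th scan, label $j$ gets $W'$, label $j'$ gets $W''$, and all other labels get $\emptyset$. Every part except $W''$ has value 0, so $p_{j'}(W'')=1$. Hence $W''$ is good.

By the pigeonhole principle, at least $M/(2^{K+1}k)$ pairwise disjoint good sets lie over the same $H'$, where $|H'|<|H|$. The union of any $k$ of them is a blocker: each works for at least $|D|-1$ labels of $D$, so we can greedily assign distinct labels to $|D|-1$ of them. This gives $M/(2^{K+1}k^2)=M/Q$ pairwise disjoint blockers over $H'$. ∎

### 4.2 A Tree of Gadgets

A *pattern* is a pair $(H,E)$ of disjoint subsets of $[K]$ with $|H|\le c$ and $|E|\le c-1$. The points of $E$ cut $[K]\setminus(H\cup E)$ into $|E|+1$ consecutive runs, possibly empty. Give these runs, in order, to the first $|E|+1$ labels of $C$, and give $\emptyset$ to the other core labels. This defines sets $T_i$ for $i\in C$.

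Put $a=2c-1$. Since $[K]$ has at most $(K+1)^t$ subsets of size at most $t$, the following hold.

- **(P1)** There are at most $(K+1)^a$ patterns.
- **(P2)** Every pattern has $|H\cup E|\le a$.
- **(P3)** Each $b\in[K]$ lies in $H\cup E$ for at most $2(K+1)^{a-1}$ patterns.

Take a complete tree of depth $h$ in which the children of each internal node are indexed by the patterns, and fix $j_0\in D$. We build a system as follows.

- Each internal node carries a copy of $\Gamma(\Phi,K)$.
- Each leaf carries one constraint. It contains bits named $y_i(\emptyset)$ for $i\in C$, a new bit of type $j_0$, and frozen bits of the other types.
- For each $i\in C$, the bit $y_i(\emptyset)$ of a child is identified with the bit $y_i(T_i)$ of its parent, where $T_i$ comes from the child's pattern.
- At the root, all the bits $y_i(\emptyset)$ are frozen.

As for gadgets, a leaf is *active* if its bits $y_i(\emptyset)$, $i\in C$, are all 0. Put
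$$G=(K/a)^h,\qquad w=\bigl(2(K+1)^{a-1}\bigr)^h.$$

**Lemma 13.** *(i) If $\Phi$ is unsatisfiable, every admissible assignment makes the $j_0$-bit of some leaf true.*

*(ii) If $\Phi$ is satisfiable, there is a random exact assignment under which the $j_0$-bit of each leaf is true with probability at most $1/G$, and at most $w$ of these bits are true.*

*Proof.* (i) The root is active. At an active internal node, take $H$ from Lemma 12, and scan $[K]\setminus H$ with $C$ in the table $p^\emptyset$, taking both points and labels in increasing order. By Lemma 5, the skipped set $E$ gives a pattern $(H,E)$ with $y_i(T_i)=0$ for all $i\in C$. The corresponding child is active. We eventually reach an active leaf, and its constraint forces its $j_0$-bit to be true.

(ii) Fix a satisfying assignment $\sigma$, and choose $b_0,\dots,b_{h-1}\in[K]$ independently and uniformly. Starting at the root, give each active internal node of depth $t$ the assignment (1) with $b=b_t$. Its child $(H,E)$ is active exactly when $b_t\in H\cup E$.

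Otherwise $b_t\in T_i$ for exactly one $i\in C$. In the whole subtree of that child, make all bits of type $i$ true and all other bits false. Finally, make the $j_0$-bit of each active leaf true. This assignment respects the identifications and the frozen bits, and it is exact. The two bounds follow from (P2) and (P3). ∎

### 4.3 Proof of Theorem 3

*Part (a).* Let $0<\gamma<1/(2a)$. Choose the constant $K$ so large that
$$K/a\ge2\bigl(8(K+1)^{2a}\bigr)^\gamma.$$
Given $\Phi$, put $h=\lceil\log_2|\Gamma|\rceil+1$, and take
$$m=\bigl(4(K+1)^a\bigr)^h$$
disjoint copies of the tree. By (P1), each copy has at most $2(K+1)^{ah}$ nodes. The total number of constraints therefore satisfies $n\le\bigl(8(K+1)^{2a}\bigr)^h$, which is polynomial in the size of $\Phi$. Our choices give
$$G\ge2^hn^\gamma\qquad\text{and}\qquad m\ge2^hGw.\tag{3}$$

Let $L$ be the set of leaf constraints, and put $\beta=\lceil6m/G\rceil\le7m/G$. For $S,R\subseteq L$, define
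$$g(S)=\min\{|S|,\,m\},\qquad g_R(S)=\min\{|S|,\,m,\,\beta+|S\setminus R|\}.$$
Both functions are submodular (Proposition 15). The instance $\mathcal I$ has costs
$$f_{j_0}(S)=m\varphi_{j_0}(S)+g(S\cap L),\qquad f_i(S)=m\varphi_i(S)\quad(i\ne j_0).$$
The instance $\mathcal I_R$ is the same, with $g_R$ in place of $g$.

Suppose that $\mathcal A$ is an $n^\gamma$-approximation. We may assume that it ends by querying the cost of its output. Run $\mathcal A$ on $\mathcal I$, whose oracles are computable in polynomial time, and accept $\Phi$ if the output costs less than $m$.

If $\Phi$ is unsatisfiable, we never accept. Indeed, an $\mathcal F$-cover of cost below $m$ has $\varphi_i(S_i)=0$ for all $i$, so it comes from an admissible assignment. By Lemma 13(i), $S_{j_0}$ contains a leaf of each of the $m$ trees. Then $g(S_{j_0}\cap L)=m$, a contradiction.

Now let $\Phi$ be satisfiable. Draw the assignment of Lemma 13(ii) independently in each tree, and let $R$ be the set of leaves whose $j_0$-bit is true. The corresponding partition costs $g_R(R)\le\beta$ in $\mathcal I_R$. By Markov's inequality and (3), the output of $\mathcal A$ on $\mathcal I_R$ costs at least $m$ with probability at most
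$$n^\gamma\beta/m\le7\cdot2^{-h}.$$

It remains to compare the runs on $\mathcal I$ and $\mathcal I_R$. By Proposition 15 and (3), every fixed $S\subseteq L$ satisfies
$$\Pr[g_R(S)\ne g(S)]\le2^{-\beta/w}\le2^{-2^h}.$$
Fix the random choices of $\mathcal A$. Its queries on $\mathcal I$ do not depend on $R$, and there are $2^{O(h)}$ of them. By a union bound, the two runs coincide with probability $1-o(1)$. Hence we accept with probability $1-o(1)$, and NP = RP.

*Part (b).* If $C\in\mathcal F$, no table has a $C$-packing, because the remaining points could be given to a label in $D$. The conclusion of Lemma 12 thus holds with $H=\emptyset$, and no formula is needed.

Keep only the part $U=\emptyset$ of the gadget, and only the patterns with $H=\emptyset$. Then (P1)–(P3) hold with $a=c-1\ge1$, and both conclusions of Lemma 13 hold for the same tree. Repeat the construction above with this $a$, and let $h\to\infty$.

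Every $\mathcal F$-cover of $\mathcal I$ costs at least $m$. Yet an algorithm achieving the factor $n^\gamma$ with polynomially many queries would return a cheaper one with probability $1-o(1)$. This is a contradiction. ∎

## References

1. P. Austrin, V. Guruswami, J. Håstad. $(2+\varepsilon)$-Sat is NP-hard. *SIAM J. Comput.*, 2017.
2. L. Barto, M. Kozik. Combinatorial gap theorem and reductions between promise CSPs. *SODA*, 2022. arXiv:2107.09423.
3. J. Brakensiek, V. Guruswami. Promise constraint satisfaction: structure theory and a symmetric Boolean dichotomy. *SODA*, 2018.
4. A. Brandts, M. Wrochna, S. Živný. The complexity of promise SAT on non-Boolean domains. *ACM Trans. Comput. Theory*, 2021.
5. C. Chekuri, A. Ene. Submodular cost allocation problem and applications. *ICALP*, 2011.
6. L. Ciardo, M. Kozik, A. Krokhin, T.-V. Nakajima, S. Živný. 1-in-3 vs. Not-All-Equal: dichotomy of a broken promise. *LICS*, 2024.
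7. A. Ene, J. Vondrák. Hardness of submodular cost allocation: lattice matching and a simplex coloring conjecture. *APPROX/RANDOM*, 2014.
8. M. Ficak, M. Kozik, M. Olšák, S. Stankiewicz. Dichotomy for symmetric Boolean PCSPs. *ICALP*, 2019.
9. M. Goemans, N. Harvey, S. Iwata, V. Mirrokni. Approximating submodular functions everywhere. *SODA*, 2009.
10. V. Guruswami, S. Sachdeva, R. Saket. Inapproximability of minimum vertex cover on $k$-uniform $k$-partite hypergraphs. *SIAM J. Discrete Math.*, 2015.
11. S. Jegelka, J. Bilmes. Graph cuts with interacting edge costs: examples, approximations, and algorithms. arXiv:1402.0240.
12. L. Lovász. On minimax theorems of combinatorics (in Hungarian). *Matematikai Lapok*, 1975.
13. R. Mizutani. An approximation algorithm for monotone submodular cost allocation. arXiv:2511.00470.
14. Z. Svitkina, L. Fleischer. Submodular approximation: sampling-based algorithms and lower bounds. *SIAM J. Comput.*, 2011.
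15. Z. Svitkina, É. Tardos. Facility location with hierarchical facility costs. *ACM Trans. Algorithms*, 2010.

## A Basic Lemmas

**Proposition 14** (after [12]). *For $k\ge2$ there are random variables $\theta_1,\dots,\theta_k$, each uniform on $[0,2/k]$, whose sum is 1.*

*Proof.* Let $u$ be uniform on $[0,1]$. The pair $(u,1-u)$ has uniform entries with sum 1. Consider the triple equal to $(u,\,u+\frac12,\,1-2u)$ for $u<\frac12$, and to $(u,\,u-\frac12,\,2-2u)$ otherwise. It has uniform entries with sum $\frac32$. Split $[k]$ into pairs and at most one triple, and scale by $2/k$. ∎

**Proposition 15** (after [9, 14]). *The functions $g$ and $g_R$ of Section 4.3 are submodular. For the random set $R$ defined there and any fixed $S\subseteq L$, we have $\Pr[g_R(S)\ne g(S)]\le2^{-\beta/w}$.*

*Proof.* The functions $|S|$ and $|S\setminus R|+\min\{|S\cap R|,\beta\}$ are matroid rank functions. Their truncations at $m$ are $g$ and $g_R$.

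Fix $S'\subseteq S$ of size $\min\{|S|,m\}$. If $g_R(S)\ne g(S)$, then $\beta+|S'\setminus R|<|S'|$, that is, $|S'\cap R|>\beta$. The variable $X=|S'\cap R|/w$ is a sum of independent $[0,1]$-valued variables, one for each tree, and
$$\mathbb EX\le\frac{m}{Gw}\le\frac{\beta}{6w}.$$
The Chernoff bound $\Pr[X\ge t]\le2^{-t}$, valid for $t\ge6\,\mathbb EX$, completes the proof. ∎
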